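# Exactly Unbiased Evaluation of Optimal Multisplits in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score of the best multiway partition of a numerical attribute reflects both the relevance of the attribute and the number of partitions that it offers. The permutation p-value of the score removes this bias. However, relevant attributes have exponentially small p-values, which random permutations cannot resolve. We give a randomized algorithm whose output is *exactly* uniformly distributed for every irrelevant attribute. On every sample the output agrees, with high probability, with the randomized permutation p-value within a factor $1\pm\varepsilon$, however small that value is. The running time is polynomial for arbitrary arity when the number of classes is fixed, and for arbitrarily many classes when the arity is fixed. The result covers Information Gain, Gini Index, Training Set Error and an MDL cost, as well as the non-cumulative Gain Ratio and Normalized Distance Measure. When both parameters are unbounded, approximation within a factor of two is NP-hard. The algorithm is an elementary particle method, and it gives exact tests for other statistics computed by dynamic programming, too.

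**Keywords:** numerical attributes, optimal partitions, evaluation functions, selection bias, permutation tests, approximate counting

## 1. Introduction

A top-down decision tree learner makes two decisions in each node. It finds the best partition of the sample along each attribute, and then it compares the attributes by the scores of these partitions. For numerical attributes the first decision is an optimization problem. The second is a statistical one, because a maximum over many candidates tends to be large even when the attribute is unrelated to the class.

Elomaa and Rousu (1999) studied the first decision. Building on Fayyad and Irani (1992) and Fulton, Kasif, and Salzberg (1995), they showed that optimal multisplits can be found efficiently when the evaluation function is *cumulative* and *well-behaved*. In their experiments, though, the choice of the function mattered more than its exact optimization. They closed with three design guidelines: a function should be cumulative, it should be well-behaved, and it should have an appropriate bias. Their analysis leaves open how to meet the last one.

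The bias toward attributes with many values is well documented (White & Liu, 1994; Kononenko, 1995; Jensen & Cohen, 2000). So is its remedy: replace the optimal score by its *permutation p-value*, the probability that randomly shuffled labels score at least as well (Frank & Witten, 1998; Dobra & Gehrke, 2001). The obstacle is computation. In two-class problems exact distributions are available for one cut point (Koziol, 1991; Strobl, Boulesteix, & Augustin, 2007) and for an interval set against its complement (Boulesteix & Strobl, 2007). Otherwise learners use approximations and Bonferroni-type penalties (Kass, 1980; Quinlan, 1996; Wright, Dankowski, & Ziegler, 2017), or select the attribute by a simpler statistic than the quality of its best partition (Kim & Loh, 2001; Hothorn, Hornik, & Zeileis, 2006).

An alternative is to rank the observed score among $N$ shuffled ones (Dwass, 1957). This is exactly unbiased, but it does not separate p-values far below $1/N$, which is where the relevant attributes lie. Importance sampling reaches smaller values and can be made conservative (Harrison, 2012). The standard estimator for a union of events (Karp, Luby, & Madras, 1989; Naiman & Priebe, 2001), however, has a time bound proportional to the number of partitions, which is exponential in the arity.

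This paper shows that exact unbiasedness and unlimited resolution can be had together in polynomial time. To our knowledge, no earlier method achieves this for multisplits. The main contributions are:

- A general method for calibrating a statistic. Its output is exactly uniform under the null hypothesis and has small relative error on every input.
- Its application to the evaluation functions studied by Elomaa and Rousu. For $n$ examples, $m$ classes, and arity at most $k$, the time depends on $n$ as $n^{O(\min\{m,k\})}$.
- An evaluation scheme that meets all three guidelines. It is optimized by the usual dynamic program on boundary points, it chooses the arity by significance, and it is exactly unbiased.
- A lower bound. Under the randomized Exponential Time Hypothesis the exponent $\min\{m,k\}$ is optimal up to a logarithmic factor.

Section 2 defines the problem and states the main theorem. Section 3 develops the general method, and Section 4 applies it to evaluation functions. Section 5 proves the lower bound. Section 6 discusses related research and other applications, and Section 7 concludes. Appendix A gives the time and space requirements.

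## 2. Problem setting

### 2.1. Partitions and evaluation functions

The sample has $n$ examples from $m$ non-empty classes of sizes $n_1,\dots,n_m$. We sort it by a numerical attribute. Examples with equal values form a *bin*. A *partition* $P$ cuts the sorted sample at bin borders into $|P|$ non-empty intervals. We write $c_i\in\mathbb N^m$ for the class frequency vector of the $i$th interval and $|c_i|$ for its size.

The sequence of bin sizes and the class sizes are the *margins* of the sample. The functions below may depend on the margins. Signs are chosen so that larger values are better. The score of the attribute under an evaluation function $F$ is

$$T=\max\{F(P) : |P|\le k\}.$$

We assume that $k\ge2$ and that there are at least two bins, since otherwise $T$ is constant.

**Definition 1.** An evaluation function $F$ is *semi-cumulative* if

$$F(P)=\varphi_{|P|}\Big(\sum_i f(c_i)\Big),$$

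where each $\varphi_j:\mathbb R\to\mathbb R\cup\{-\infty\}$ is non-decreasing. It is *cumulative* if each $\varphi_j$ is the identity. It is a *ratio function* if $F(P)=\sum_i f(c_i)/\sum_i g(c_i)$, with a positive denominator, for $|P|\ge2$, and $F(P)=-\infty$ for $|P|=1$.

Information Gain $IG$, Gini Index and Training Set Error are, up to signs and constants, cumulative. Their summands are, respectively,

$$\frac1n\sum_y c_y\log\frac{n\,c_y}{|c|\,n_y},\qquad \sum_y\frac{c_y^2}{n|c|},\qquad \max_y c_y,$$

where $c_y$ is the frequency of class $y$ in the interval. The Balanced Gain $IG/\log|P|$ is semi-cumulative. So is the negated MDL cost $WP_{\rm cost}$ of Elomaa and Rousu (1999). The Gain Ratio divides $IG$ by the entropy of the interval sizes. One minus the Normalized Distance Measure divides $IG$ by the joint entropy of interval and class. Both are ratio functions.

**Definition 2.** $F$ is *class-additive* if there is a list of $n^{O(k)}$ tags $\theta$, each with a partition $P_\theta$ of arity at most $k$, such that

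$$T=\max_\theta\ \varphi_\theta\Big(\sum_y g_{\theta,y}(e_{\theta,y})\Big).$$

Here $\varphi_\theta$ is non-decreasing, and the vector $e_{\theta,y}$ counts the examples of class $y$ in each interval of $P_\theta$.

All seven functions are class-additive. For Training Set Error a tag is a partition together with a class label for each interval. For the others a tag is just a partition. Once it is fixed, the interval sizes are constants. Then $IG$, Gini Index and $WP_{\rm cost}$ are sums over the classes, and the remaining three are increasing functions of $IG$.

We count arithmetic operations, logarithms, comparisons and random draws at unit cost. We assume that the component functions can be evaluated in polynomial time and that the tags can be listed in time $n^{O(k)}$.

### 2.2. Bias and the permutation p-value

**Definition 3.** An attribute is *irrelevant* if, given the class labels and the multiset of its values, all assignments of these values to the examples are equally likely.

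This holds when the examples are independent and identically distributed and the attribute is independent of the class. Let $\Pr$ refer to an irrelevant attribute with the observed margins, and let $t^*$ be the observed score. With $\xi$ uniform on $[0,1]$, the p-value and its randomized form are

$$p=\Pr(T\ge t^*),\qquad U^\circ=(1-\xi)\Pr(T>t^*)+\xi\Pr(T\ge t^*).$$

For an irrelevant attribute $U^\circ$ is uniform on $[0,1]$, whatever the margins are. There is little freedom in this choice. Any score that is uniform under irrelevance, and is always smaller when $T$ is larger, lies between $\Pr(T>t^*)$ and $\Pr(T\ge t^*)$.

**Example.** Take two classes of 50 examples each, $F=IG$, and $k=3$. A two-valued attribute that separates the classes has $p=2/\binom{100}{50}\approx2\cdot10^{-29}$. An attribute with 100 distinct values and three class uniform intervals has the same gain, but $p=100/\binom{100}{50}\approx10^{-27}$. A million random permutations would almost certainly fail to tell either one from a much weaker attribute with $p=10^{-9}$.

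Our main result is the following.

**Theorem 1.** *There is a randomized algorithm that, given a sample, an attribute, an arity bound $k$, and $\varepsilon,\delta\in(0,1)$, draws $\xi$ and returns numbers $U\le\hat p$ with these properties.*

1. *If the attribute is irrelevant, then $U$ is exactly uniform on $[0,1]$, given the class labels and the margins.*
2. *For every sample, with probability at least $1-\delta$, both $|\hat p-p|\le\varepsilon p$ and $|U-U^\circ|\le\varepsilon U^\circ$.*
3. *The worst-case running time is $n^{O(m)}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta))$ if $F$ is semi-cumulative or a ratio function. It is $n^{O(k)}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta))$ if $F$ is class-additive.*

## 3. Calibrating a statistic exactly

In this section $X=(X_1,\dots,X_n)$ is any random sequence over a finite alphabet whose conditional letter probabilities $\Pr(a\mid x)$ are known. We consider only sequences and prefixes of positive probability, and assume that each has probability at least $e^{-\Lambda}$. Let $T$ be any function of $X$. Its *tail events* are the events $\{T\ge\tau\}$ and $\{T>\tau\}$.

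We grow a weighted population of prefixes one letter at a time, merging prefixes to keep the population small. We do not know how likely a prefix is to lead to a tail event. We can, however, compare prefixes in certain respects.

A *key system* gives each prefix $x$ of length $t$, $1\le t<n$, a non-empty set $Q(x)$ of indices, and a real *key* $v_q(x)$ for each $q\in Q(x)$. At most $r$ indices occur at any one length. For prefixes of equal length we write $x'\succeq_q x$ if $q\in Q(x)\cap Q(x')$ and $v_q(x')\ge v_q(x)$.

**Definition 4.** Let $E$ be an event and $h(x)=\Pr(E\mid x)$. A key system *guides* $E$ with factor $\rho\ge1$ if every prefix $x$ has numbers $\alpha_q\ge0$, $q\in Q(x)$, such that

$$\sum_q\alpha_q=h(x)\qquad\text{and}\qquad\sum_{q:\,x'\succeq_q x}\alpha_q\le\rho\,h(x')$$

for every prefix $x'$ of the same length.

Thus the prospects of $x$ can be divided among its keys so that a prefix matching some of the keys inherits their shares, up to the factor $\rho$. Neither $h$ nor the shares need to be computed. A union of key systems with disjoint indices guides every event that one of them guides, since the additional keys can be given share zero.

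A *population* is a set of distinct prefixes of equal length with positive weights $w(x)$ that sum to one. We write $w(A)$ for the total weight of the members in a set $A$. The *support* of a member $x$ is

$$W(x)=\min_{q\in Q(x)}W_q(x),\qquad\text{where } W_q(x)=\sum_{x'\succeq_q x}w(x').$$

Given a parameter $K\ge1$, the population is divided into *groups* as follows. Tier $i$ consists of the members with $2^i\le W(x)<2^{i+1}$, and its capacity is $2^i/K$. A member heavier than the capacity of its tier forms a group alone. The other members of the tier are scanned in lexicographic order and added to the current group. A new group is opened whenever the capacity would be exceeded.

The algorithm receives the observed sequence $x^*$.

1. Start from the empty prefix with weight one.
2. For $t=1,\dots,n$:
   - *Extend.* Replace each member $x$ by all its extensions $xa$, with weights $w(x)\Pr(a\mid x)$.
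   - *Merge*, if $t<n$. Form the groups and keep one survivor from each group $G$, with new weight $w(G)$. If $G$ contains a prefix of $x^*$, that prefix survives. Otherwise member $x$ survives with probability $w(x)/w(G)$, independently of the other groups.
3. With $t^*=T(x^*)$, return $\hat p=w(T\ge t^*)$ and $U=(1-\xi)\,w(T>t^*)+\xi\,\hat p$.

We call this a *forced run*. A *free run* has no $x^*$, chooses every survivor at random, and returns the final population.

**Theorem 2.** *If $x^*$ is distributed as $X$, then $U$ is uniform on $[0,1]$. This holds for every key system and every $K$.*

**Proof:** A history $\eta$ lists the survivors of all merges. The groups depend only on the current population, so $\eta$ determines the final weights $w_\eta$. Let $\pi(\eta)$ be the probability of $\eta$ in a free run, and $\pi_x(\eta)$ its probability in the run forced by $x$.

Suppose that $x$ is in the final population of $\eta$. Let $s$ be the product, over the merges, of the weight of the prefix of $x$ divided by the weight of its group. These are exactly the factors of $\pi(\eta)$ that forcing removes, so $\pi_x(\eta)=\pi(\eta)/s$. Each merge divides the weight of the prefix by the corresponding factor, so $w_\eta(x)=\Pr(x)/s$. Therefore

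$$\Pr(x)\,\pi_x(\eta)=\pi(\eta)\,w_\eta(x).$$

If $x$ is not in the final population, both sides are zero.

The left side is the joint probability of the input and the history. Extension and merging conserve weight, so $\sum_x w_\eta(x)=1$. Hence, given $\eta$, the input has distribution $w_\eta$.

As $\tau$ ranges over the values of $T$, the intervals from $w_\eta(T>\tau)$ to $w_\eta(T\ge\tau)$ tile $[0,1]$. The input selects each of them with probability equal to its length, and $\xi$ selects a uniform point in it. Thus $U$ is uniform given $\eta$. □

The next theorem shows that the final weights are accurate even when the forced sequence is extremely atypical.

**Theorem 3.** *Let the keys guide $E$ with factor $\rho$, let $E'\subseteq E$, and let $0<\varepsilon<1$. In a free run, and in the run forced by any fixed $x^*$, the final weights satisfy*

$$|w(E')-\Pr(E')|\le\varepsilon\Pr(E)$$

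*except with probability at most $4\exp(-K\varepsilon^2/(64\rho n))$.*

**Proof:** If $\Pr(E)=0$, then $w(E')=0$. So assume $\Pr(E)>0$, and put $\beta=\rho/K$. We may assume $n\beta\le\varepsilon/4$, because otherwise the stated bound exceeds one. For the current population define

$$Z=\frac1{\Pr(E)}\sum_x w(x)h(x).$$

Initially $Z=1$, and finally $Z=w(E)/\Pr(E)$. Extension does not change $Z$.

Consider a merge. For each member $x$, Definition 4 gives

$$h(x)W(x)\le\sum_q\alpha_qW_q(x)=\sum_{x'}w(x')\sum_{q:\,x'\succeq_q x}\alpha_q\le\rho Z\Pr(E).\tag{1}$$

Groups with one member do not change. In any other group $G$ we have $w(G)\le W(x)/K$ for all $x\in G$. By (1), its contribution $C_G$ to the new value of $Z$ lies in $[0,\beta Z]$, whichever member survives.

Its old contribution $c_G$ equals the expectation of $C_G$ under a random choice. Hence $c_G\in[0,\beta Z]$ and $\operatorname{Var}C_G\le\beta Zc_G$. The variances therefore sum to at most $\beta Z^2$. At most one group is forced, and it changes $Z$ by at most $\beta Z$.

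Let $\Delta$ be the change of $Z$ in this merge. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have, given the past,

$$\mathbb E\,e^{s\Delta}\le\exp(2|s|\beta+4s^2\beta)\qquad\text{whenever } Z\le2 \text{ and } |s|\le\frac1{2\beta}.\tag{2}$$

Stop the process when $Z$ first leaves $[1-\varepsilon,1+\varepsilon]$. Apply (2) successively to the merges up to that time, with $s=\pm\varepsilon/(16n\beta)$. By Markov's inequality, the stopped value deviates from 1 by more than $\varepsilon$ in a given direction with probability at most

$$\exp\big(-|s|\varepsilon+2n|s|\beta+4ns^2\beta\big)\le\exp\big(-\varepsilon^2/(64n\beta)\big).$$

Now define $Z'$ like $Z$, with $\Pr(E'\mid x)$ in place of $h(x)$ and with the same denominator. Since $\Pr(E'\mid x)\le h(x)$, the contributions to $Z'$ also lie in $[0,\beta Z]$ and have total variance at most $\beta Z^2$. So (2) and the same deviation bound hold for $Z'$, stopped at the same time.

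Outside these four deviation events the process is never stopped, and $Z'$ ends within $\varepsilon$ of its initial value. □

**Theorem 4.** *After every merge the population has at most $6Kr(1+\Lambda)$ members.*

**Proof:** Merging never decreases the weight of a survivor, so $w(x)\ge\Pr(x)\ge e^{-\Lambda}$.

Fix an index $q$. List the members that have it in order of decreasing key. Let $w_1,w_2,\dots$ be their weights and $s_1,s_2,\dots$ the partial sums. The $j$th member has $W_q\ge s_j$, and $w_j/s_j\le\ln(s_j/s_{j-1})$ for $j\ge2$. Hence the sum of $w(x)/W_q(x)$ over these members is at most $1+\Lambda$. Summing over $q$,

$$\sum_x\frac{w(x)}{W(x)}\le r(1+\Lambda).$$

Within a tier, each heavy member exceeds the capacity, and so do any two consecutive scanned groups together. A tier $i$ of total weight $\omega$ thus has at most $1+2K\omega/2^i$ groups. This is at most $1+4K\sum w(x)/W(x)$, with the sum taken over the tier. There are at most $2(1+\Lambda)$ non-empty tiers, and the claim follows. □

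## 4. On the calibration of important evaluation functions

Suppose that a key system, chosen without looking at the observed sequence, guides all tail events of $T$. Theorem 2 then gives property 1 of Theorem 1. Take $K=\lceil64\rho n\varepsilon^{-2}\ln(8/\delta)\rceil$ and apply Theorem 3 with $E'=E$ to the events $\{T>t^*\}$ and $\{T\ge t^*\}$. This gives property 2. Theorem 4 bounds the population and hence the time (see Appendix A).

We construct such key systems for semi-cumulative and class-additive functions. Ratio functions need an additional step.

### 4.1. Semi-cumulative functions

Sort the examples by the attribute, breaking ties at random, and let $X$ be the sequence of class labels. For an irrelevant attribute $X$ is a uniformly random arrangement of the labels, so we may take $\Lambda=n\ln m$.

Let $N_i(x)$ be the class frequency vector of the first $i$ labels of $x$. For a bin border $i$, let $D_{j,i}(x)$ be the largest sum of $f$ over partitions of these $i$ labels into exactly $j$ intervals. We count $0$ as a border and put $D_{0,0}=0$. These are the entries of the usual dynamic program:

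$$D_{j,i}=\max_{\text{borders } l<i}\{D_{j-1,l}+f(N_i-N_l)\}.$$

A prefix $x$ of length $t$ gets one key for each border $i\le t$ and each $j<k$ for which such a partition exists:

$$q=(j,\,N_i(x),\,N_t(x)),\qquad v_q(x)=D_{j,i}(x).$$

The index determines $i=|N_i(x)|$. There are $r\le k(n+1)^{2m-1}$ indices at each length.

**Theorem 5.** *These keys guide every tail event of $T$ with factor 1.*

**Proof:** Fix a tail event $E$ and a prefix $x$ of length $t<n$. The remaining labels form a random suffix $z$, whose distribution depends on $x$ only through $N_t(x)$.

For each $z$ with $xz\in E$, fix an optimal partition $P$ of $xz$. Let $i\le t$ be the border at which the interval containing position $t+1$ begins, and let $j<k$ be the number of intervals before it. Put $q(z)=(j,N_i(x),N_t(x))$. Let $\alpha_q$ be the probability that $xz\in E$ and $q(z)=q$. Then $\sum_q\alpha_q=h(x)$.

Suppose that $x'\succeq_{q(z)}x$. The two prefixes have the same vectors $N_i$ and $N_t$. Hence they have the same suffix distribution, and every interval of $P$ after border $i$ has the same class frequencies in $x'z$ as in $xz$.

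Replace the first $j$ intervals of $P$ by a partition attaining $D_{j,i}(x')$. The arity is unchanged. Since $D_{j,i}(x')\ge D_{j,i}(x)$, the sum of $f$ on $x'z$ is at least that of $P$ on $xz$. Thus $T(x'z)\ge T(xz)$ and $x'z\in E$.

The sets of suffixes counted by different $\alpha_q$ are disjoint. Therefore $\sum_{q:\,x'\succeq_q x}\alpha_q\le h(x')$. □

This proves Theorem 1 for semi-cumulative functions. The keys are only compared with each other, so the scores are never rounded.

### 4.2. Gain Ratio and Normalized Distance Measure

Let $F$ be a ratio function, and let $X$ be as above. For a real $\gamma$ define

$$T_\gamma=\max_{2\le|P|\le k}\ \sum_i\big(f(c_i)-\gamma g(c_i)\big).$$

This is the score of a semi-cumulative function. Moreover, $\{T\ge\gamma\}=\{T_\gamma\ge0\}$ and $\{T>\gamma\}=\{T_\gamma>0\}$. By Theorem 5 the keys of $T_\gamma$ guide both events.

The score $T$ itself is computable in polynomial time by standard fractional programming. If a linear objective can be optimized with $A$ additions and comparisons, a ratio of two such objectives with positive denominator can be optimized with $O(A^2)$ operations (Megiddo, 1979). Here $A=O(kn^2)$.

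We cannot simply use the keys for $\gamma=t^*$, because Theorem 2 requires a grouping rule that does not depend on $x^*$. Instead we first find approximate quantiles of $T$ by free runs.

Put $\zeta=\varepsilon/5$. Let $\gamma_0=-\infty$; the certain event $\{T>\gamma_0\}$ is guided by one constant key. Given $\gamma_i$, write $E_i=\{T>\gamma_i\}$ and make a free run with the keys that guide $E_i$. If $w(E_i)=0$, stop. Otherwise let $\gamma_{i+1}$ be the least $\gamma$ with

$$w(\gamma_i<T\le\gamma)\ge\zeta\,w(E_i).$$

In any case stop after $\lfloor2\Lambda/\zeta\rfloor+1$ rounds.

There are at most $e^\Lambda$ distinct non-empty events of the form $\{\gamma_i<T\le\gamma\}$, and all are contained in $E_i$. Apply Theorem 3 and a union bound, with $K$ polynomial in $n$, $\Lambda$, $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta/2$, in every round all these events are estimated within $(\zeta/4)\Pr(E_i)$. In that case

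$$\Pr(\gamma_i<T\le\gamma_{i+1})\ge\tfrac{\zeta}{2}\Pr(E_i),\qquad\Pr(\gamma_i<T<\gamma_{i+1})\le2\zeta\Pr(E_i).$$

By the first inequality, $\Pr(E_i)$ falls by a factor $1-\zeta/2$ or more in each round. Positive probabilities are at least $e^{-\Lambda}$, so the last $E_i$ is empty. Hence every non-empty tail event $E$ satisfies

$$\{T\ge\gamma_{i+1}\}\subseteq E\subseteq\{T>\gamma_i\}$$

for some $i$. By the second inequality, the inner event has at least $1-2\zeta$ times the probability of the outer one.

Now make a forced run with the union of the key systems of all the $\gamma_i$. They depend only on the margins and on independent random choices, so Theorem 2 applies whether or not the free runs were accurate.

With polynomial $K$, all the inner and outer events are estimated within a factor $1\pm\zeta$, except with probability $\delta/2$. For every non-empty tail event we then have

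$$1-\varepsilon\le(1-\zeta)(1-2\zeta)\le\frac{w(E)}{\Pr(E)}\le\frac{1+\zeta}{1-2\zeta}\le1+\varepsilon.$$

This proves Theorem 1 for ratio functions.

### 4.3. Many classes

For a class-additive function we read the data in the other direction. List the examples class by class, and let $X_t$ be the bin of the $t$th example. For an irrelevant attribute $X$ is a uniformly random arrangement of bin names, so we may take $\Lambda=n\ln n$.

Let $x$ have length $t<n$, and let $y$ be the class of example $t+1$. For a tag $\theta$, let $a$ count the examples of the classes before $y$ in each interval of $P_\theta$. Let $b$ do the same for all the first $t$ examples. Give $x$ one key for each tag:

$$q=(\theta,a,b),\qquad v_q(x)=\sum_{y'<y}g_{\theta,y'}(e_{\theta,y'}).$$

If there are $R$ tags, then $r\le R(n+1)^{2k}$.

**Theorem 6.** *These keys guide every tail event of $T$ with factor $R$.*

**Proof:** A tail event $E$ is the union of the events $E_\theta$ that tag $\theta$ passes the threshold. Given $x$, the intervals of the remaining examples form a uniformly random arrangement whose totals are determined by $b$. The counts already seen for class $y$ are $b-a$. Hence $\Pr(E_\theta\mid x)$ depends only on the index $q=(\theta,a,b)$ and on the key, and it is non-decreasing in the key.

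Let $\alpha_q$ be the probability, given $x$, that $\theta$ is the first tag whose event occurs. These numbers sum to $h(x)$. If $x'\succeq_q x$, then

$$\alpha_q\le\Pr(E_\theta\mid x)\le\Pr(E_\theta\mid x')\le h(x').$$

There are at most $R$ such indices. □

Since $R=n^{O(k)}$, the proof of Theorem 1 is complete.

### 4.4. Choosing the attribute and the arity

We select the attribute with the smallest $U$, using independent random choices for different attributes.

**Corollary 1.** *Suppose that $d$ attributes are irrelevant, mutually independent, and jointly independent of the rest of the data. Then they are selected with exactly equal probabilities, whatever their numbers of values and patterns of ties. If there are no other attributes, each is selected with probability $1/d$.*

**Proof:** Given the rest of the data, their scores are independent and, by Theorem 1, uniform. □

The same method puts partitions of different arities on a common scale. A *boundary point* is a bin border that does not lie between two class uniform bins of the same class. A function is *well-behaved* if every partition can be replaced by one on boundary points with no more intervals and no worse value (Elomaa & Rousu, 1999). Let $T^{(j)}$ denote the best value of $F$ with at most $j$ intervals.

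**Corollary 2.** *Let $F$ be cumulative and well-behaved, and let $m$ be fixed. In polynomial time one can construct from the margins a function $F^*$ with these properties.*

1. *With probability at least $1-\delta$, the value $-F^*(P)$ is within a factor $1\pm\varepsilon$ of $\Pr(T^{(|P|)}\ge F(P))$ for every partition $P$ of the sample with $|P|\le k$.*
2. *$F^*$ is well-behaved, and the dynamic program for $F$ on boundary points finds its optimum.*
3. *Theorem 1 applies to $F^*$, so its optimum can be scored without bias.*

**Proof:** The keys of Section 4.1 guide the tail events of every $T^{(j)}$, $j\le k$, since we may set $\varphi_i=-\infty$ for $i>j$. Make one free run and define

$$\psi_j(s)=w(T^{(j)}\ge s),\qquad F^*(P)=-\psi_{|P|}(F(P)).$$

There are at most $ke^\Lambda$ non-empty tail events in all. Theorem 3 and a union bound give the first property with polynomial $K$.

For every outcome of the run, $\psi_j(s)$ is non-decreasing in $j$ and non-increasing in $s$. A partition with no more intervals and no smaller $F$ therefore has no smaller $F^*$. So $F^*$ is well-behaved, and it suffices to compare the $F$-optimal boundary partitions of each arity.

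Finally, $F^*$ is semi-cumulative, and its construction does not use the observed arrangement of the labels. □

## 5. Limits of efficient calibration

We now show that one of $m$ and $k$ has to be bounded. In Unary Bin Packing we are given positive integers $s_1,\dots,s_N$ and $C$ in unary. We ask whether items of these sizes fit into $\mu$ containers of capacity $C$.

This problem is NP-complete (Garey & Johnson, 1979). Under the Exponential Time Hypothesis, instances of length $L$ cannot be decided in time $\phi(\mu)L^{o(\mu/\log\mu)}$ for any function $\phi$ (Jansen, Kratsch, Marx, & Schlotter, 2013). Under the randomized form of the hypothesis, their reduction gives the same bound for bounded-error algorithms.

**Theorem 7.** *For Information Gain, approximating $p$ within a factor of two is NP-hard. Under the randomized Exponential Time Hypothesis, no bounded-error algorithm does so in time $\phi(m)\,n^{o(m/\log m)}$ or in time $\phi(k)\,n^{o(k/\log k)}$.*

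**Proof:** We may assume that $2\le\mu\le N$ and, after adding items of size one, that $\sum_i s_i=\mu C$. Let $\ell$ be the least integer with $2^\ell\ge16(\mu+1)^{N+\mu}$, and let $M=\mu\ell+1$. The attribute has

- $N$ *item bins*, of sizes $Ms_1,\dots,Ms_N$,
- $\mu\ell$ *unit bins*, of size one, and
- $\mu$ *filler bins*, of size $MC+\ell$.

The $y$th filler bin has class $y$, and all other examples have class 0. Let $k$ be the number of bins. The sample has $\mu+1$ classes, and its size is bounded by a fixed polynomial in $L$.

All bins are class uniform. A rearrangement of the labels reaches the observed score exactly when its bins are class uniform, too. Hence $p$ is a known multiple of the number $A$ of assignments of bins to classes that respect the class sizes. Put $A_0=(\mu\ell)!/(\ell!)^\mu$.

Suppose that a packing exists. Give all filler bins to class 0. Give each class $y\ge1$ the item bins of container $y$ and any $\ell$ unit bins. This shows that $A\ge A_0$.

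Suppose that no packing exists. A class $y\ge1$ that receives a filler bin receives nothing else. If it receives no filler bin, reduction modulo $M$ shows that it receives exactly $\ell$ unit bins, and item bins with $\sum s_i=C$. The number $j$ of classes of this second kind is at most $\mu-2$, because otherwise the remaining items would complete a packing.

There are at most $(\mu+1)^{N+\mu}$ assignments of the item and filler bins. For each of them, the number of valid assignments of the unit bins is at most

$$\frac{(\mu\ell)!}{(\ell!)^j\,((\mu-j)\ell)!}\le A_0\Big/\binom{2\ell}{\ell}\le2^{-\ell}A_0.$$

Thus $A\le A_0/16$. An approximation within a factor of two separates the two cases. This proves NP-hardness and the bound in terms of $m$.

For the bound in terms of $k$, exchange the roles of bins and classes and put $k=\mu+1$. In both samples the finest partition is allowed and maximizes $IG$, so $T$ is the mutual information of bin and class. Both this quantity and the permutation distribution of the contingency table are preserved by the exchange. Hence $p$ is unchanged. □

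The argument before the exchange applies without change to Gini Index and Training Set Error.

## 6. Discussion

The algorithm combines several known ideas. Generating all extensions of a weighted population and then thinning it is the discrete particle filter of Fearnhead and Clifford (2003). Merging that conserves weight comes from the weighted ensemble method of Huber and Kim (1996). Forcing one trajectory to survive, with an identity like that in Theorem 2, is the conditional particle filter of Andrieu, Doucet, and Holenstein (2010). Harrison (2012) included the observation in a weighted sample to obtain conservative p-values. The ratio $w(x)/W(x)$ bounds, up to the factor $\rho$, a sensitivity in the sense of Langberg and Schulman (2010). What we add is the grouping rule and the proof that it gives an exact test with small relative error on every input.

The closest results on running time come from approximate counting. Deterministic schemes handle knapsack constraints (Gopalan et al., 2011) and the permutational log-rank test for two given groups (Vandin, Papoutsaki, Raphael, & Upfal, 2015). In our problem one sequence may reach the threshold through exponentially many partitions.

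Arenas, Croquevielle, Jayaram, and Riveros (2021) overcame the same difficulty for nondeterministic automata by keeping samples for each state, and Meel and de Colnet (2025) made that approach faster. When the scores are small integers, as for Training Set Error, and $m$ is fixed, their theorem already yields an estimate of $p$. When both $m$ and $k$ are fixed, so does the method of Karp, Luby, and Madras (1989). These estimates are not exactly calibrated. Theorem 1 adds exact uniformity and allows arbitrary real scores.

The method is not tied to decision trees. Let the letters of $X$ be independent, and let $T$ be the largest weight of an accepting path labeled $X$ in a weighted automaton. Take as $v_q(x)$ the best weight of a path labeled $x$ to state $q$, and add one constant key so that $Q(x)$ is never empty. The proof of Theorem 5 applies, with $q(z)$ the state of an optimal path at time $t$. We obtain exact polynomial-time tests for Viterbi scores and for gapped alignment scores against a fixed query. The tails of the latter have been studied by importance sampling (Newberg, 2008).

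Likewise, Theorem 6 never uses the fact that the parts of $P_\theta$ are intervals. Treat each value of a real response as a class, and let a tag be a division into two groups together with a sign. This covers binary regression splits and the statistic of circular binary segmentation (Olshen, Venkatraman, Lucito, & Wigler, 2004).

The results have limitations. The polynomial has high degree: for two classes the bound of Appendix A grows as $k^2n^7$. We have run no experiments and make no claim about prediction accuracy. Equal selection probabilities require independent attributes, although each irrelevant attribute has a uniform score in any case. The guarantee concerns one node, and does not correct for the use of the same data higher up in the tree.

## 7. Conclusion and future work

The selection bias of optimal multisplitting can be removed exactly, in polynomial time, without losing the ability to rank highly relevant attributes. This holds whenever the number of classes or the arity is bounded, and without such a bound the problem is NP-hard. For a fixed number of classes the three guidelines of Elomaa and Rousu are therefore compatible. One may choose any cumulative, well-behaved function and correct its bias afterwards.

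The most useful next step would be to lower the exponent. Theorem 2 holds for every grouping rule that ignores the observed sequence, so much smaller populations can be tried without endangering exactness. It also remains open whether the two-class p-value can be computed exactly, or approximated deterministically, in polynomial time. A further question is whether optimal trees with unboundedly many leaves can be calibrated in the same way.

## Appendix A: Time and space requirements of the algorithm

Let the alphabet have $b$ letters, let each prefix have at most $a$ keys, and put $S=6Kr(1+\Lambda)$. By Theorem 4 there are at most $bS$ members after an extension. All supports are found by sorting the at most $abS$ pairs of index and key and accumulating the weights. The groups are then formed by sorting the members into tiers and scanning.

A run thus takes $O(nabS\log(abS))$ comparisons of indices and keys, at most $nbS$ updates of a key set, and at most $bS$ evaluations of $T$. It stores $O(bS)$ prefixes with their keys.

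In Section 4.1 we have $b=m$, $a\le kn$, $r\le k(n+1)^{2m-1}$, $\Lambda=n\ln m$, and $\rho=1$. An update adds at most one column to the dynamic program, using $O(kn)$ operations and $O(n)$ evaluations of $f$. For fixed $m$ and unit-cost $f$, the total time is

$$O\big(k^2n^{2m+3}\varepsilon^{-2}\log(2/\delta)\big)$$

times the logarithmic cost of sorting.

Section 4.2 makes $O(1+\Lambda/\varepsilon)$ runs with polynomial $K$, and multiplies $a$ and $r$ by that number in the last run. In Section 4.3 we have $b\le n$, and $a$, $r$ and $\rho$ are all $n^{O(k)}$. This gives the bounds in Theorem 1.

In all three cases the weights after $t$ letters are integer multiples of $(n-t)!/n!$. They can therefore be kept exactly with $O(n\log n)$ bits.
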